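# Self-Attention as a Covariance Readout Without Ellipticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Over a long context, a softmax attention head returns an exponentially tilted mean of the token distribution. Xu and Fang (2026) showed that for stationary, ergodic and *elliptical* tokens the output is a multiple of $\Theta_V\Sigma\Theta_K^\top\Theta_Qx_t$, with $\Sigma$ the token covariance. We remove the symmetry assumption. For every sub-Gaussian token law and every head with bounded logit variance, the long-context output is approximately a softmax-gated combination of affine readouts of conditional covariances. The number of readouts needed for a given accuracy does not depend on the dimension, and the error is polynomially small when the query–key matrix has high stable rank. We draw two conclusions. (i) A single covariance suffices for all heads of high stable rank if and only if the squared norm of a whitened token is shared evenly among large subspaces, a condition on fourth moments alone. (ii) The gradient-descent interpretation of a head extends to non-elliptical covariates and to multi-output labels that depend nonlinearly on them.

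## 1 Introduction

A language model reading a long prompt often behaves as though it kept only a statistical summary of it. Xu and Fang (2026) traced this behaviour to attention. Their central result, Theorem 3.4, identifies the summary as the covariance: on a stationary ergodic stream with an elliptical marginal, the limiting output of a head is
$$\gamma_\Sigma(q_t)\,\Theta_V\Sigma\Theta_K^\top\Theta_Qx_t,\qquad \gamma_\Sigma(q_t)>0. \tag{1}$$
They build an account of in-context learning and repetition on this formula.

The proof of (1) is a symmetry argument, and the authors list ellipticity among their limitations. Without it, the tilted mean depends on moments of all orders. Classical results on random projections do not close the gap, because an attention query is not a uniformly random direction. It is a fixed linear image of a token, and it can line up with the non-Gaussian features of the keys. Does a head still read out covariances when the tokens have no symmetry?

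We prove that it does, assuming only sub-Gaussian tails. The token law splits into a bounded number of latent regimes, and the head sees only the mean and covariance of each. We need no symmetry, independence of coordinates, log-concavity or mixing rate, and the weights are deterministic.

The paper makes three contributions.

1. We prove a covariance-readout theorem for all sub-Gaussian token laws and all heads of bounded logit variance, with dimension-free constants (Theorems 3.3 and 3.4). It holds along the actual queries of any stationary ergodic stream (Proposition 3.2).
2. We give a necessary and sufficient condition for the single-covariance form (1) to hold approximately for all heads of high stable rank, with polynomial bounds in both directions (Theorem 4.1).
3. We extend the one-step gradient-descent readout beyond jointly elliptical data (Corollary 5.1).

## 2 Related work

**Long-context limits of attention.** For Gaussian tokens the limiting attention map is affine (Castin et al., 2025). Xu and Fang (2026) treat elliptical tokens. Gabet, Boursier and Boyer (2026) show that on a Gaussian mixture the limit is a softmax-gated combination of affine maps, which is formula (4) below. Each of these computations assumes a particular form for the law. Our theorems show that the mixture formula describes every sub-Gaussian law. A second line of work bounds the distance between finite-context attention and its limit, for sub-Gaussian tokens (Boursier and Boyer, 2025; Bohbot et al., 2025) and with sharp exponents for Gaussian ones (Yang, 2026). Those bounds concern sampling error, whereas ours concern the form of the limit.

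**Projections of high-dimensional vectors.** Under weak conditions, projections onto uniformly random or Gaussian directions are nearly Gaussian scale mixtures (Diaconis and Freedman, 1984; Dümbgen and Zerial, 2011; Reeves, 2016). Conditional means given such projections are nearly linear (Hall and Li, 1993; Leeb, 2013). Our directions have an arbitrary sub-Gaussian law, which may live on a null set of the sphere. Normal approximation for bilinear forms in two independent log-concave vectors is studied by Jiang, Lee and Vempala (2020) and, through Stein kernels, by Liu (2026). The laws considered here can be discrete and need not have a Stein kernel.

**Borrowed tools.** Conditioning on a noisy Gaussian observation is a form of stochastic localization (Eldan, 2013). Combining a second-moment bound with the identity of Guo, Shamai and Verdú (2005) is familiar from all-or-nothing phenomena (Niles-Weed and Zadik, 2020). Our regimes come from a spectral argument in the style of Frieze and Kannan (1999). Concentration of quadratic forms is a standard hypothesis in random matrix theory (Bai and Zhou, 2008). The main new ingredient is an approximate Stein identity that holds for every sub-Gaussian law (Lemma A.3).

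## 3 Theoretical Framework

### 3.1 Attention as a tilted mean

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. A vector $Z$ is *$\sigma$-sub-Gaussian* if $\mathbb Ee^{u\cdot Z}\le e^{\sigma^2|u|^2/2}$ for all $u$. This forces $\mathbb EZ=0$ and $\mathbb EZZ^\top\preceq\sigma^2I$. It is *isotropic* if $\operatorname{Cov}Z=I$.

We fix $\sigma,\beta\ge1$. Constants $C$ depend only on $\sigma$ and $\beta$, and exponents $c>0$ are absolute. Both may change between occurrences.

**Attention layer.** With $q_t=\Theta_Qx_t$, a causal head outputs
$$y_t=\sum_{j\le t}a_{tj}\Theta_Vx_j,\qquad a_{tj}\propto\exp\big(q_t\cdot\Theta_Kx_j/\sqrt{d_k}\big),\qquad\sum_{j\le t}a_{tj}=1.$$

**Assumption 3.1 (Sub-Gaussian ergodic inputs).** We have $x_j=Bz_j$ for a fixed matrix $B$, where $(z_j)$ is stationary and ergodic in $\mathbb R^d$ and $z_1$ is $\sigma$-sub-Gaussian.

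This is implied by Assumption 3.5 of Xu and Fang, which also requires rotational invariance and strong mixing. Put
$$A=B^\top\Theta_K^\top\Theta_QB/\sqrt{d_k},\qquad V=\Theta_VB,\qquad p_t=Az_t.$$
Then $y_t=V\hat m_t(p_t)$, where $\hat m_t=\nabla\hat\Lambda_t$ and $\hat\Lambda_t(p)=\log\frac1t\sum_{j\le t}e^{p\cdot z_j}$.

**Population quantities.** Let $Z,Z'$ be independent copies of $z_1$, and set
$$P=AZ',\qquad \Lambda(p)=\log\mathbb Ee^{p\cdot Z},\qquad m=\nabla\Lambda.$$
Since $\Lambda$ is convex and $0\le\Lambda(p)\le\sigma^2|p|^2/2$, comparison of $\Lambda(p)$ with $\Lambda(p+|p|e)$ for unit vectors $e$ gives
$$|m(p)|\le2\sigma^2|p|. \tag{2}$$

For isotropic $Z$ we have $\Sigma:=\operatorname{Cov}x_1=BB^\top$, and (1) says that $m(p)=\gamma(|p|)p$. In that case the variance of the logit $P\cdot Z$ is
$$\|A\|_F^2=\mathbb E|P|^2=\mathbb E\big[q_t^\top\Theta_K\Sigma\Theta_K^\top q_t\big]/d_k.$$
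Our condition $\|A\|_F\le\beta$ is thus a mean-square version of the query bound in Theorem 3.6 of Xu and Fang. For $\|A\|_F$ of order one, a small $\|A\|$ means a large stable rank $\|A\|_F^2/\|A\|^2$. A well-conditioned head has $\|A\|\asymp d_k^{-1/2}$.

### 3.2 Ergodic limit along the actual queries

Birkhoff's theorem gives $\hat m_t(p)\to m(p)$ for fixed $p$. A moving query needs more care. For i.i.d. standard Gaussians with $d=1$ and $A=2$, the error $|\hat m_t(p_t)-m(p_t)|$ is at least $|z_t|$ whenever $|z_t|$ sets a record, so it does not tend to zero almost surely. The following forms of convergence do hold.

**Proposition 3.2 (Moving queries).** Under Assumption 3.1, for every measurable $f$ with $f(P)\in L^2$,
$$\lim_{t\to\infty}\mathbb E|\hat m_t(p_t)-f(p_t)|^2=\|m(P)-f(P)\|_2^2=\lim_{n\to\infty}\frac1n\sum_{t\le n}|\hat m_t(p_t)-f(p_t)|^2\quad\text{a.s.} \tag{3}$$

*Proof.* By stationarity, Birkhoff's theorem and the triangle inequality, it suffices to treat $f=m$. Almost surely $\hat\Lambda_t\to\Lambda$ at all rational points. These functions are finite, convex and differentiable, so their gradients converge uniformly on compact sets (Rockafellar, 1970, Theorems 10.8 and 25.7). Since the law of $p_t$ is fixed, $D_t=|\hat m_t(p_t)-m(p_t)|$ tends to zero in probability.

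Let $\bar z_t=\frac1t\sum_{j\le t}z_j$ and $L_t=\frac1t\sum_{j\le t}e^{|z_j|^2/4\sigma^2}$. By Lemma A.1(a), $\mathbb EL_t\le e^{d/2}$. Convexity gives
$$|\hat m_t(p)|\le\sup_{|e|=1}\hat\Lambda_t(p+e)-\hat\Lambda_t(p)\le\sigma^2(1+|p|)^2+\log L_t+|p||\bar z_t|.$$
So $(D_t)$ is bounded in $L^4$, and $\mathbb ED_t^2\to0$.

Almost surely $L_t$ and $\bar z_t$ are bounded, so $D_t^2\le C'(1+|p_t|)^4$ for a finite random $C'$. Hence $\limsup\frac1n\sum_{t\le n} D_t^2\le C'\,\mathbb E[(1+|P|)^4\mathbf 1_{|P|>R}]$ for every integer $R$. Let $R\to\infty$. ∎

A bound $\|m(P)-f(P)\|_2\le\varepsilon$ therefore means that $y_t$ follows $Vf(p_t)$ with long-run root mean squared error at most $\varepsilon\|V\|$.

### 3.3 Mixture readout under sub-Gaussian inputs

For $d\ge2$, exact alignment characterizes the elliptical case (compare Eaton, 1986). Indeed, if $m(p)$ is parallel to $p$ for all $p$, then $\Lambda$ is constant on spheres and $Z$ is rotationally invariant. Any extension of (1) to other laws must therefore allow an error.

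A *label* is a finite-valued random variable $\omega$ defined jointly with $Z$, with $(Z,\omega)$ independent of $Z'$. Write
$$\pi_i=\mathbb P(\omega=i),\qquad b_i=\mathbb E[Z\mid\omega=i],\qquad\Sigma_i=\operatorname{Cov}(Z\mid\omega=i).$$
Its *readout* is
$$m_\omega(p)=\frac{\sum_i\pi_ig_i(p)\,(b_i+\Sigma_ip)}{\sum_i\pi_ig_i(p)},\qquad g_i(p)=\exp\big(p\cdot b_i+\tfrac12p^\top\Sigma_ip\big). \tag{4}$$
The constant label gives $m_\omega(p)=\operatorname{Cov}(Z)p$, and then $Vm_\omega(p_t)=\Theta_V\Sigma\Theta_K^\top\Theta_Qx_t/\sqrt{d_k}$.

Let $H=(AA^\top)^{1/2}$ and, for symmetric $M$, let $Q_M=Z^\top H^{1/2}MH^{1/2}Z$. We measure how well the label predicts these quadratic forms by
$$\delta_A(\omega)=\sup_{\|M\|_F\le1}\big\|Q_M-\mathbb E[Q_M\mid\omega]\big\|_2.$$

**Theorem 3.3 (Mixture readout).** Let $Z$ be any $\sigma$-sub-Gaussian vector, and let $\|A\|_F\le\beta$ and $\|A\|\le h$, where $h\in(0,1]$.

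(a) Every label with $\min_i\pi_i\ge e^{-1/h}$ satisfies
$$\|m(P)-m_\omega(P)\|_2\le C\big(h+\delta_A(\omega)\big)^c.$$

(b) Some such label has $\delta_A(\omega)\le Ch^{1/8}$. It has at most $e^{1/h}$ values, and under Assumption 3.1,
$$\limsup_{t\to\infty}\mathbb E\,|y_t-Vm_\omega(p_t)|^2\le C\|V\|^2h^{c}.$$

If we give up the rate, the condition on $\|A\|$ can be dropped.

**Theorem 3.4 (Every head).** For every $\varepsilon>0$ there is $N=N(\varepsilon,\sigma,\beta)$ with the following property. In every dimension, for every $\sigma$-sub-Gaussian $Z$ and every $A$ with $\|A\|_F\le\beta$, there is a label with values in $\{0,1,\dots,N\}$ such that $\pi_0\le\varepsilon$ and
$$\mathbb P\big(|m(P)-m_\omega(P)|>\varepsilon\big)\le\varepsilon.$$
Here the sums in (4) run over $i\ge1$.

Under Assumption 3.1, it follows from (3) and Birkhoff's theorem that, almost surely, $|y_t-Vm_\omega(p_t)|\le2\varepsilon\|V\|$ outside a set of times of upper density at most $\varepsilon$.

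The content of Theorem 3.4 is that $N$ is free of $d$, $d_k$ and the rank of $A$. A direct quantization of the keys would use a number of cells exponential in that rank. Theorem 3.3 is proved in Appendices A.1–A.3 and Theorem 3.4 in Appendix A.4.

## 4 When one covariance suffices

We now determine when the regimes collapse to the form (1). Let $Z$ be isotropic and $\rho=|Z|/\sqrt d$. Define the *equipartition defect*
$$\Delta(r)=\frac1r\sup_{\operatorname{rank}\Pi\le r}\big\|\,|\Pi Z|^2-\rho^2\operatorname{rank}\Pi\,\big\|_2,$$
where $\Pi$ ranges over orthogonal projections. Define the *readout error*
$$\mathcal E(h)=\inf_{b,\gamma}\ \sup_{\|A\|_F\le\beta,\ \|A\|\le h}\big\|m(P)-b(|P|)-\gamma(|P|)P\big\|_2,$$
where $b:\mathbb R_+\to\mathbb R^d$ and $\gamma:\mathbb R_+\to\mathbb R$ are measurable. The offset $b$ allows the mean of a token to depend on its norm. For elliptical laws, the theorem of Xu and Fang gives $\mathcal E\equiv0$ with $b=0$.

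**Theorem 4.1 (Characterization of the single-covariance readout).** For every isotropic $\sigma$-sub-Gaussian $Z$ and every integer $r\ge1$,
$$\mathcal E(1/r)\le C\big(\Delta(r)+1/r\big)^c,\qquad \Delta(r)\le C\big(\mathcal E(r^{-1/2})^{1/10}+r^{-1/2}\big).$$
The first bound is achieved with $\gamma\ge1$, and with $b=0$ if $Z$ and $-Z$ have the same law.

Consequently, over any family of such laws in arbitrary dimensions, $\mathcal E(h)\to0$ uniformly as $h\to0$ if and only if $\Delta(r)\to0$ uniformly as $r\to\infty$.

The proof is in Appendix A.5. Although $m$ involves all moments of $Z$, the criterion involves only the fourth. In particular, rotational invariance of the fourth moments is enough, since it gives $\Delta(r)\le Cr^{-1/2}$ by (17) below. For many laws the scalar $\gamma$ disappears as well.

**Corollary 4.2 (Linear readout).** Suppose that Assumption 3.1 holds, that $\|A\|_F\le\beta$ and $\|A\|\le h\le1$, and that $\operatorname{Var}(Z^\top MZ)\le\kappa\|M\|_F^2$ for all symmetric $M$. Then
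$$\limsup_{t\to\infty}\mathbb E\Big|y_t-\frac{\Theta_V\Sigma\Theta_K^\top\Theta_Qx_t}{\sqrt{d_k}}\Big|^2\le C\|V\|^2\big((1+\sqrt\kappa)h\big)^c.$$

*Proof.* Since $\|H^{1/2}MH^{1/2}\|_F\le h\|M\|_F$, the constant label has $\delta_A\le\sqrt\kappa\,h$. Apply Theorem 3.3(a) and Proposition 3.2. ∎

The variance condition holds for sub-Gaussian vectors with four-wise independent coordinates, and for those satisfying a Poincaré inequality.

**Remark 4.3 (Role of the hypotheses).**

1. *Several regimes can be necessary.* Let $\Pi$ have rank $d/2$, and let $Z$ be an equal mixture of $\mathcal N(0,2\Pi)$ and $\mathcal N(0,2(I-\Pi))$. This law is isotropic, symmetric and $\sqrt2$-sub-Gaussian, and $\rho$ concentrates. Yet $\Delta(r)^2\ge1/2$ for $r\le d/2$.
2. *The error can be as large as a power of $h$.* For independent signs, $m(p)=(\tanh p_i)_i$. With $A=hI$ and $h=d^{-1/2}$, we get $|m(P)-P|\sim h^2/3$.
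3. *A tail condition is needed.* Let $Z$ be uniform on a four-wise independent family of $n=O(d^2)$ sign vectors (Alon, Babai and Itai, 1986), so that $\kappa=2$. For $A=I/\sqrt d$ we have $|P|=1$. However, convexity gives $|m(P)|\ge P\cdot m(P)\ge\Lambda(P)\ge\sqrt d-\log n$.

## 5 In-context learning without joint ellipticity

Write $x_j=(u_j,w_j)$, with a covariate $u_j\in\mathbb R^{d_u}$ and a target $w_j\in\mathbb R^{d_w}$. Let $S_u,S_w$ be the coordinate selectors, and let $\Sigma_{wu}=\mathbb Ew_1u_1^\top$. One unit gradient step from zero on the population least-squares loss predicts $\Sigma_{wu}u_t$. Von Oswald et al. (2023) realize a gradient step with linear attention, and Xu and Fang obtain the population step from a softmax head when $(u,w)$ is jointly elliptical. Our result needs no model for the dependence of $w$ on $u$.

**Corollary 5.1 (One gradient step).** Let $(x_j)$ be stationary and ergodic with a $\sigma$-sub-Gaussian marginal, and suppose $\operatorname{Var}(u_1^\top Mu_1)\le\kappa\|M\|_F^2$ for all symmetric $M$. Take $\Theta_Q=\Theta_K=S_u$ and $\Theta_V=S_w$, and replace the last token by $(u_t,0)$. Then
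$$\limsup_{t\to\infty}\mathbb E\Big|y_t-\frac{\Sigma_{wu}u_t}{\sqrt{d_u}}\Big|^2\le C\Big(\frac{1+\kappa}{d_u}\Big)^c.$$

*Proof.* Take $B=I$. Then $A=H=S_u^\top S_u/\sqrt{d_u}$, so $\|A\|_F=1$ and $\|A\|=d_u^{-1/2}$. The forms $Q_M$ involve only $u$, so the constant label has $\delta_A\le\sqrt{\kappa/d_u}$. Theorem 3.3(a) and Proposition 3.2 give the claim for the unmasked token.

Masking changes $y_t$ by $a_{tt}w_t$. By Jensen's inequality, $a_{tt}\le\min\{1,t^{-1}e^{p_t\cdot(z_t-\bar z_t)}\}$, so this change tends to zero in $L^2$. ∎

The target has mean square of order one when $d_w\asymp d_u$ and the singular values of $\Sigma_{wu}$ and $\operatorname{Cov}u_1$ are of order one. This multi-output regime is where the bound is informative.

## 6 Conclusion

The covariance readout does not rest on ellipticity. With sub-Gaussian tokens and logits of bounded variance, a head sees, to any fixed accuracy, only the first two moments of a bounded number of regimes. For heads of high stable rank, a fourth-moment condition decides whether one covariance is enough.

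**Scope and limitations.** We treat one layer, and the context length tends to infinity first. The exact identity of Xu and Fang needs only exponential moments, so it also covers some elliptical laws that are not sub-Gaussian. A dimension-free $\sigma$ excludes isotropic laws supported on polynomially many points, as in Remark 4.3(3). We have not optimized the exponent $c$, and the proof of Theorem 3.4 gives a very large $N$.

## References

- N. Alon, L. Babai, A. Itai (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7.
- Z. Bai, W. Zhou (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* 18.
- L. Bohbot, C. Letrouit, G. Peyré, F.-X. Vialard (2025). Token sample complexity of attention. arXiv:2512.10656.
- E. Boursier, C. Boyer (2025). Softmax as linear attention in the large-prompt regime: a measure-based perspective. arXiv:2512.11784.
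- V. Castin, P. Ablin, J. A. Carrillo, G. Peyré (2025). A unified perspective on the dynamics of deep Transformers. arXiv:2501.18322.
- P. Diaconis, D. Freedman (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.
- L. Dümbgen, P. Zerial (2011). On low-dimensional projections of high-dimensional distributions. arXiv:1107.0417.
- M. L. Eaton (1986). A characterization of spherical distributions. *J. Multivariate Anal.* 20.
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.
- A. Frieze, R. Kannan (1999). Quick approximation to matrices and applications. *Combinatorica* 19.
- S. Gabet, E. Boursier, C. Boyer (2026). Softmax attention on Gaussian mixtures: linear when it can, selective when it must. arXiv:2610.11798.
- D. Guo, S. Shamai, S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.
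- P. Hall, K.-C. Li (1993). On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.* 21.
- H. Jiang, Y. T. Lee, S. Vempala (2020). A generalized central limit conjecture for convex bodies. *Geometric Aspects of Functional Analysis*.
- H. Leeb (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. *Ann. Statist.* 41.
- T. Liu (2026). Stein kernels and normal approximation for log-concave bilinear forms. arXiv:2608.27657.
- J. Niles-Weed, I. Zadik (2020). The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*.
- G. Reeves (2016). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.
- R. T. Rockafellar (1970). *Convex Analysis*. Princeton University Press.
- J. von Oswald et al. (2023). Transformers learn in-context by gradient descent. *ICML*.
- H. Xu, G. Fang (2026). Self-attention as a covariance readout: a unified view of in-context learning and repetition. arXiv:2605.10466.
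- N. Yang (2026). Gaussian self-attention at long contexts: sharp rates, score rank, and causal masks. arXiv:2611.40895.

## Appendix A: Proofs

### A.1 Setting and moment estimates

In Appendices A.1–A.3, $X$ and $Y$ are independent $1$-sub-Gaussian vectors in $\mathbb R^d$, possibly with different laws. The matrix $H\succeq0$ satisfies $\|H\|_F\le\beta$ and $\|H\|\le h$. Put
$$P=HY,\qquad U=H^{1/2}X,\qquad W=H^{1/2}Y,\qquad S=P\cdot X=W\cdot U,\qquad Q_M=U^\top MU.$$
Primes denote independent copies, and $G,G_0,G_1$ are standard Gaussian vectors independent of each other and of everything else.

**Lemma A.1 (Sub-Gaussian estimates).**

(a) If $0\preceq M\preceq I/4$, then $\mathbb Ee^{X^\top MX}\le e^{2\operatorname{tr}M}$. Hence $\|X^\top MX\|_q\le C_q\operatorname{tr}M$ for all $M\succeq0$, and $\|Q_M\|_q\le C_q\beta\|M\|_F$ for all symmetric $M$.

(b) If $\|D\|\le1/2$, then $\mathbb Ee^{X^\top DY}\le e^{\|D\|_F^2}$.

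(c) For every scalar $\xi\in L^2$, we have $|\mathbb E[X\xi]|\le\|\xi\|_2$.

(d) If an event $E$ has probability $\pi>0$, then
$$|\mathbb E[X\mid E]|^2\le2\log(1/\pi),\qquad\|\mathbb E[UU^\top\mid E]\|_F\le2\beta+4h\log(1/\pi).$$

*Proof.* (a) We have
$$\mathbb Ee^{X^\top MX}=\mathbb Ee^{\sqrt2\,G\cdot M^{1/2}X}\le\mathbb Ee^{G^\top MG}=\det(I-2M)^{-1/2}\le e^{2\operatorname{tr}M}.$$
For the moments, apply this to $M/(4\operatorname{tr}M)$. For $Q_M$, split $M$ into positive and negative parts.

(b) Integrate over $X$ and apply (a) to $Y$ with $M=D^\top D/2$.

(c) Use Cauchy–Schwarz and $\mathbb EXX^\top\preceq I$.

(d) Jensen's inequality gives $\pi\exp(\mathbb E[F\mid E])\le\mathbb Ee^F$. For the first bound take $F=\mathbb E[X\mid E]\cdot X$. For the second take $F=Q_M/(4h)$ with $M\succeq0$ and $\|M\|_F\le1$, and use (a). ∎

Call a random variable *tame* if, for each $q$, its $L^q$ norm is at most $C(q,\beta)$ whenever $h\le h(q,\beta)$. By (b), $e^{|S|}$ and $e^{|W\cdot W'|}$ are tame. Only finitely many values of $q$ will be used, so one threshold $h\le h_*(\beta)$ suffices.

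### A.2 An approximate Stein identity

The first step shows that a noisy observation of $U$ reveals little about $X$ linearly.

**Lemma A.2 (Posterior means).** Let $K>0$ and $Kh\le1/8$. Let $a=\mathbb E[X\mid U+G/\sqrt K]$ and $\Gamma=\mathbb Eaa^\top$. Then $\|\Gamma\|_F\le32K\beta$.

*Proof.* Let $0\preceq D\preceq I/4$ and $\xi=D^{1/2}X$. The function $\varphi(s)=\mathbb E\big|\mathbb E[\xi\mid\sqrt s\,\xi+G]\big|^2$ is nondecreasing. The identity of Guo, Shamai and Verdú (2005) states that, for square-integrable $\xi$, the mutual information $I(s)$ between $\xi$ and $\sqrt s\,\xi+G$ satisfies
$$I'(s)=\tfrac12\big(\mathbb E|\xi|^2-\varphi(s)\big).$$
The relative entropy of $\sqrt s\,\xi+G$ with respect to $G$ is therefore $\frac s2\mathbb E|\xi|^2-I(s)=\frac12\int_0^s\varphi$.

By Jensen's inequality, this entropy is at most the logarithm of the second moment of the likelihood ratio. A Gaussian integral shows that this second moment is $\mathbb Ee^{s\,\xi\cdot\xi'}$. Taking $s=2$ and using Lemma A.1(b),
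$$\varphi(1)\le2\log\mathbb Ee^{2X^\top DX'}\le8\|D\|_F^2.$$

Now choose $D=KH+\Gamma/32$, which is allowed because $\Gamma\preceq I$. Since $KH\preceq D$, we can write $(KH)^{1/2}=LD^{1/2}$ with $\|L\|\le1$. The observation $(KH)^{1/2}X+G$ can thus be simulated from $\xi+G$ by applying $L$ and adding independent noise. By Jensen's inequality,
$$\varphi(1)\ge\operatorname{tr}(D\Gamma)\ge\|\Gamma\|_F^2/32.$$
The two bounds give $\|\Gamma\|_F\le16\|D\|_F\le16K\beta+\|\Gamma\|_F/2$. ∎

From now on, set
$$K=h^{-1/2},\qquad O_0=U+G_0/\sqrt K,\qquad O_1=U+G_1/\sqrt K.$$
Let $\mathcal F$ be either $\sigma(O_0)$ or the trivial $\sigma$-field. Let $a$ and $\Xi$ be the conditional mean and covariance of $X$ given $\mathcal F$ and $O_1$. The average of $O_0$ and $O_1$ is sufficient for the pair and is an observation at level $2K$. So in both cases, for $h\le h_*$,
$$\Gamma:=\mathbb Eaa^\top\quad\text{satisfies}\quad\|\Gamma\|_F\le64K\beta. \tag{5}$$
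Write $\mathbb E_1$ for integration over $G_1$ alone, and put $\tau=H^{1/2}\,\mathbb E_1[\Xi]\,H^{1/2}$.

**Lemma A.3 (Approximate Stein identity).** Let $h\le h_*$. Let $v$ be a random vector with all moments finite, measurable with respect to $\mathcal F$ and $Y$. Let $v'$ be obtained from $v$ by replacing $Y$ with $Y'$. For every matrix $J\succ0$ and every $s\in[0,1]$,
$$\big|\mathbb E\big[v\cdot(X-a-s\,\Xi P)\,e^{sS}\big]\big|\le CK^{-1/2}\big(\|J\|_F\,\|v^\top J^{-1}v'\|_2\big)^{1/2}. \tag{6}$$
Moreover, $\mathbb E\|\tau\|_F^2\le64\beta^2$.

*Proof.* **Step 1: expansion.** Put $\zeta=sW/\sqrt K$ and
$$\ell=\exp\big(sW\cdot O_1-|\zeta|^2/2\big)=e^{sS}e^{\zeta\cdot G_1-|\zeta|^2/2}.$$
Then $\mathbb E_1\ell=e^{sS}$, and $v\ell$ is measurable with respect to $(\mathcal F,O_1,Y)$. Since $Y$ is independent of $(X,O_0,O_1)$,
$$\mathbb E[v\cdot X\,e^{sS}]=\mathbb E[v\cdot X\,\ell]=\mathbb E[v\cdot a\,\ell].$$

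Let $\mathrm{He}_j$ be the $j$th Hermite tensor, and let $T_j=\mathbb E_1[a\otimes\mathrm{He}_j(G_1)]$. We view $T_j$ as a map from $(\mathbb R^d)^{\otimes j}$ to $\mathbb R^d$. It depends only on $(X,G_0)$. The Hermite generating function and Parseval's identity give
$$\mathbb E_1[a\,\ell]=e^{sS}\sum_{j\ge0}\frac{T_j\zeta^{\otimes j}}{j!},\qquad\sum_{j\ge0}\frac{\mathbb E\|J^{1/2}T_j\|_F^2}{j!}=\operatorname{tr}(J\Gamma)\le64K\beta\|J\|_F. \tag{7}$$
The sum of the norms of the terms in the first series is at most $e^{sS+|\zeta|^2/2}(\mathbb E_1|a|^2)^{1/2}$. This is square-integrable by Lemma A.1, so we may integrate term by term.

Clearly $T_0=\mathbb E_1a$. Bayes' formula shows that the Jacobian of $a$ in $O_1$ is $K\Xi H^{1/2}$. Gaussian integration by parts then gives $T_1=\sqrt K\,\mathbb E_1[\Xi]H^{1/2}$, so $T_1\zeta=s\,\mathbb E_1[\Xi]P$. The terms $j=0,1$ are therefore exactly the ones subtracted in (6).

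Also $H^{1/2}T_1=\sqrt K\tau$. The second relation in (7) remains valid for $J=H$, and gives the bound on $\tau$.

**Step 2: the remainder.** Let $F_j=\mathbb E_Y[e^{sS}\,(J^{-1/2}v)\otimes W^{\otimes j}]$, where only $Y$ is integrated. By Cauchy–Schwarz and (7), the left side of (6) is
$$\Big|\sum_{j\ge2}\frac{s^jK^{-j/2}}{j!}\,\mathbb E\langle J^{1/2}T_j,F_j\rangle\Big|\le\big(64K\beta\|J\|_F\big)^{1/2}\Big(\sum_{j\ge2}\frac{K^{-j}}{j!}\,\mathbb E\|F_j\|_F^2\Big)^{1/2}.$$
With $S'=W'\cdot U$,
$$\mathbb E\|F_j\|_F^2=\mathbb E\big[(v^\top J^{-1}v')\,(W\cdot W')^j\,e^{s(S+S')}\big].$$
Since $K\ge1$, the last sum is at most
$$K^{-2}\,\mathbb E\big[|v^\top J^{-1}v'|\,e^{|W\cdot W'|+|S|+|S'|}\big]\le CK^{-2}\|v^\top J^{-1}v'\|_2.$$
This proves (6). ∎

We use the identity in two ways.

*Scalar form.* Take $\mathcal F=\sigma(O_0)$ and $J=H+\epsilon I$, and let $v=\lambda(O_0,Y)P$ with $|\lambda|\le1$. Then $\|v^\top J^{-1}v'\|_2\le\|HJ^{-1}H\|_F\le\beta$. Letting $\epsilon\to0$ and optimizing over $\lambda$,
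$$\big\|\mathbb E\big[(S-P\cdot a-s\,W^\top\tau W)\,e^{sS}\,\big|\,O_0,Y\big]\big\|_1\le Ch^{1/4}. \tag{8}$$

*Vector form.* Take $\mathcal F$ trivial and $v=v(Y)$ bounded, with $\mathbb E|v|^2\le1$. Let $D=\mathbb Evv^\top$ and $J=D^{1/2}+\epsilon I$. Then
$$\|v^\top J^{-1}v'\|_2^2=\operatorname{tr}(J^{-1}DJ^{-1}D)\le\operatorname{tr}D\le1,\qquad\lim_{\epsilon\to0}\|J\|_F\le1.$$
We optimize over $v$ and rename $O_1$ as $O_0$. With $a_0$ and $\Xi_0$ the conditional mean and covariance of $X$ given $O_0$, this yields
$$\big\|\mathbb E\big[(X-a_0-\Xi_0P)\,e^S\,\big|\,Y\big]\big\|_2\le Ch^{1/4}. \tag{9}$$

### A.3 Proof of Theorem 3.3

**Lemma A.4 (Random quadratic forms).** Let $D$ be a random symmetric matrix independent of $Y$. Then
$$\mathbb E(W^\top DW)^2\le C\,\big(\mathbb E\|D\|_F^2\big)^{1/2}\sup_{\|M\|_F\le1}\|\langle M,D\rangle\|_2.$$

*Proof.* The left side equals $\langle\mathbb E[D\otimes D],\mathbb EW^{\otimes4}\rangle$. By Cauchy–Schwarz it is at most $(\mathbb E\langle D,D'\rangle^2)^{1/2}(\mathbb E(W\cdot W')^4)^{1/2}$. Condition on $D'$ in the first factor, and use Lemma A.1(b) in the second. ∎

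For a label $\omega$ of $X$, with $(X,\omega)$ independent of $Y$, define $\pi_i,b_i,\Sigma_i,g_i$ as in Section 3.3. Write $\delta=\sup_{\|M\|_F\le1}\|Q_M-\mathbb E[Q_M\mid\omega]\|_2$.

**Proposition A.5 (Numerator and denominator).** If $h\le h_*$ and $h\log(1/\pi_i)\le\beta$ for all $i$, then
$$\big\|\mathbb E[e^S-g_\omega(P)\mid Y]\big\|_4+\big\|\mathbb E[Xe^S-(b_\omega+\Sigma_\omega P)g_\omega(P)\mid Y]\big\|_2\le C(h+\delta)^c.$$

*Proof.* For tame scalars, write $\xi\approx\xi'$ if $\|\xi-\xi'\|_1\le C(h+\delta)^c$. Since $h+\delta\le C$, we may decrease $c$ freely. The inequality
$$\mathbb E|\zeta|^q\le(\mathbb E|\zeta|)^{1/2}(\mathbb E|\zeta|^{2q-1})^{1/2}$$
transfers such a bound to $L^q$, with $c$ replaced by $c/(2q)$. Hence $\approx$ is preserved by conditional expectations and by multiplication with tame variables. It is also preserved by exponentiation when both exponentials are tame.

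In this proof $a$, $\Gamma$ and $\tau$ correspond to $\mathcal F=\sigma(O_0)$.

**Step 1: linear terms.** By (5),
$$\mathbb E(P\cdot a)^2\le\operatorname{tr}(H^2\Gamma)\le h\beta\|\Gamma\|_F\le C\sqrt h,$$
and the same holds for $a_0$. By Lemma A.1(d), $\mathbb E(P\cdot b_\omega)^2\le h^2\max_i|b_i|^2\le2\beta h$. All three variables are conditional expectations of $S$, so they and their exponentials are tame. Thus
$$P\cdot a\approx P\cdot a_0\approx P\cdot b_\omega\approx0. \tag{10}$$

**Step 2: quadratic terms.** Put
$$R_\omega=\mathbb E[UU^\top\mid\omega],\qquad\theta=W^\top R_\omega W,\qquad\theta_0=W^\top\mathbb E[R_\omega\mid O_0]\,W.$$
By Lemma A.1(d), $\|R_\omega\|_F\le6\beta$. For $R\succeq0$ with $\|R\|_F\le6\beta$, the matrix $H^{1/2}RH^{1/2}$ has norm at most $6\beta h$ and trace at most $6\beta^2$. Lemma A.1(a), applied to $Y$, therefore shows that $e^\theta$ and $e^{\theta_0}$ are tame. The variable $W^\top\tau W=\mathbb E_1\operatorname{Var}(S\mid O_0,O_1,Y)$ is tame as well. We claim that
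$$W^\top\tau W\approx\theta\approx\theta_0. \tag{11}$$

Fix $M\succeq0$ with $\|M\|_F\le1$. All estimates below are uniform in $M$. The observation $O_0$ nearly determines $Q_M$, because
$$\mathbb E\Big(O_0^\top MO_0-\frac{\operatorname{tr}M}{K}-Q_M\Big)^2=\frac{4\,\mathbb E|MU|^2}{K}+\frac{2\|M\|_F^2}{K^2}\le6h.$$
Therefore $\mathbb E[Q_M\mid O_0]\approx Q_M\approx\mathbb E[Q_M\mid O_0,O_1]$. Next,
$$\langle M,\tau\rangle=\mathbb E_1\big[\mathbb E[Q_M\mid O_0,O_1]-a^\top H^{1/2}MH^{1/2}a\big].$$
The subtracted term lies between $0$ and $\mathbb E[Q_M\mid O_0,O_1]$, and its mean is at most $h\|\Gamma\|_F\le C\sqrt h$. Since $Q_M$ does not depend on $G_1$, we get $\langle M,\tau\rangle\approx Q_M$.

By the definition of $\delta$, we have $\langle M,R_\omega\rangle\approx Q_M$. Conditioning on $O_0$ gives $\langle M,\mathbb E[R_\omega\mid O_0]\rangle\approx Q_M$.

Now split a general symmetric $M$ into positive and negative parts. Both $D=\tau-R_\omega$ and $D=R_\omega-\mathbb E[R_\omega\mid O_0]$ then satisfy
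$$\sup_{\|M\|_F\le1}\|\langle M,D\rangle\|_2\le C(h+\delta)^c.$$
Both also satisfy $\mathbb E\|D\|_F^2\le C$, by Lemma A.3 and the bound on $R_\omega$. Lemma A.4 gives (11).

**Step 3: the logit is conditionally Gaussian.** By (8), (10) and (11), uniformly in $s\in[0,1]$,
$$\mathbb E[(S-s\theta_0)e^{sS}\mid O_0,Y]\approx0.$$
Let $\phi=\mathbb E[e^S\mid O_0,Y]$. The variable $\theta_0$ is nonnegative and is a function of $(O_0,Y)$, so
$$e^{-\theta_0/2}\phi-1=\int_0^1e^{-s^2\theta_0/2}\,\mathbb E[(S-s\theta_0)e^{sS}\mid O_0,Y]\,ds\approx0.$$
Also $\log g_\omega(P)=P\cdot b_\omega+\frac12\theta-\frac12(P\cdot b_\omega)^2$. Thus $g_\omega(P)$ is tame, and
$$\phi\approx e^{\theta_0/2}\approx e^{\theta/2}\approx g_\omega(P). \tag{12}$$
Conditioning on $Y$ bounds the first term of the proposition.

**Step 4: the numerator.** By (9), $\mathbb E[Xe^S\mid Y]$ is within $Ch^{1/4}$, in $L^2$, of
$$\mathbb E[(a_0+\Xi_0P)\,\phi\mid Y]=\mathbb E\big[X\,(1+S-P\cdot a_0)\,\phi\,\big|\,Y\big].$$
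Here we used $a_0+\Xi_0P=\mathbb E[X(1+S-P\cdot a_0)\mid O_0,Y]$. In the same way,
$$\mathbb E[(b_\omega+\Sigma_\omega P)\,g_\omega(P)\mid Y]=\mathbb E\big[X\,(1+S-P\cdot b_\omega)\,g_\omega(P)\,\big|\,Y\big]. \tag{13}$$
By (10) and (12), the two scalars multiplying $X$ differ by at most $C(h+\delta)^c$ in $L^2$. Lemma A.1(c), applied for each fixed $Y$, finishes the proof. ∎

**Lemma A.6 (Existence of regimes).** For every integer $n\ge10$ there is a label with $\min_i\pi_i\ge e^{-n^2}$ and $\delta\le Cn^{-1/4}$.

*Proof.* Consider the positive quadratic form $M\mapsto\mathbb EQ_M^2$ on symmetric matrices. The squares of its eigenvalues sum to $\mathbb E(U\cdot U')^4\le C$. Let $M_1,\dots,M_n$ be its top orthonormal eigenvectors, padded with zeros if there are fewer than $n$. Put $\xi=(Q_{M_k})_{k\le n}$.

The remaining eigenvalues are at most $Cn^{-1/2}$. So for each $M$ with $\|M\|_F\le1$ there is $\alpha\in\mathbb R^n$ with
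$$|\alpha|\le1,\qquad\|Q_M-\alpha\cdot\xi\|_2\le Cn^{-1/4},\qquad\|\alpha\cdot\xi\|_4\le C.$$

If $\xi\in[-n,n)^n$, let $\tilde\xi$ be $\xi$ rounded down to the grid $n^{-1}\mathbb Z^n$. Otherwise let $\tilde\xi=0$. Since $\mathbb E|\xi|^2\le Cn$, the second case has probability at most $C/n$. Hence $\|\alpha\cdot(\xi-\tilde\xi)\|_2\le Cn^{-1/4}$.

Finally, independently with probability $n^{-4}$, replace $\tilde\xi$ by a uniform point of the grid in $[-n,n)^n$, and call the result $\omega$. This adds at most $2n^{3/2}n^{-2}$ to the error, so $\|Q_M-\alpha\cdot\omega\|_2\le Cn^{-1/4}$. Every value of $\omega$ has probability at least $n^{-4}(2n^2)^{-n}\ge e^{-n^2}$. ∎

*Proof of Theorem 3.3.* Replace $(Z,Z',A)$ by $(Z/\sigma,Z'/\sigma,\sigma^2A)$. The logits and $\delta_A$ are unchanged, and both readouts are divided by $\sigma$. The new parameters $h$ and $\beta$ are $\sigma^2$ times the old ones, and they satisfy $h\log(1/\pi_i)\le\beta$. Write $A=H\Omega$ with $\Omega$ orthogonal, and take $X=Z$ and $Y=\Omega Z'$.

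(a) If $h>h_*$, then $|b_i|^2$ and $\|\Sigma_i\|$ are at most $1/\pi_i\le C$, and the claim follows from (2). Otherwise, write $m=\mathcal N/\mathcal D$ and $m_\omega=\mathcal N_\omega/\mathcal D_\omega$ for the defining ratios. Then
$$m_\omega-m=\frac{(\mathcal N_\omega-\mathcal N)-m\,(\mathcal D_\omega-\mathcal D)}{\mathcal D_\omega}. \tag{14}$$
Jensen's inequality and $\mathbb Eb_\omega=0$ give $\mathcal D_\omega\ge1$. Proposition A.5, (2) and Hölder's inequality complete the proof.

(b) With the original $h$, apply Lemma A.6 with $n=\lfloor h^{-1/2}\rfloor$, or take the constant label if $n<10$. Then use (a) and Proposition 3.2. ∎

### A.4 Proof of Theorem 3.4

Rescale so that $\sigma=1$. For each integer $k\ge2$ we construct a label whose number of values is bounded in terms of $k$ and $\beta$. We then show that the error tends to zero in probability as $k\to\infty$. All limits are uniform in the dimension, the law and the head.

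**Step 1: a gap in the spectrum.** Step 2 defines a function $h(\lambda)\in(0,\lambda)$ that depends only on $k$ and $\beta$. Put $\lambda_0=1$ and $\lambda_{j+1}=h(\lambda_j)$. For some $j<k$, the singular values of $A$ in $(\lambda_{j+1},\lambda_j]$ have squares summing to at most $\beta^2/k$. Write $\lambda=\lambda_j$ and $h=\lambda_{j+1}$.

Split $A=A_1+A_2+A_3$ according to whether a singular value lies in $(\lambda,\infty)$, $(h,\lambda]$ or $[0,h]$. The vectors $P_i=A_iZ'$ are orthogonal, and
$$\operatorname{rank}A_1\le\beta^2/\lambda^2,\qquad\mathbb E|P_2|^2\le\beta^2/k,\qquad\|A_3\|\le h.$$

**Step 2: the label.** Let $\Pi$ project onto the range of $A_1$, so that $\mathbb E|\Pi Z|^2\le\beta^2/\lambda^2$. Partition a large ball of that range into sets of diameter at most $1/k$, and discard those of very small probability. This gives disjoint events $E_l$ such that:

- their total probability is at least $1-1/k$;
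- each has probability at least some $\pi_*=\pi_*(k,\lambda,\beta)>0$;
- on each, $\Pi Z$ lies in a set of diameter at most $1/k$.

Let $\chi$ be the indicator of their union. On $E_l$, set $\mu=\mu_l:=\mathbb E[Z\mid E_l]$.

Conditioning on $E_l$ multiplies tail probabilities by at most $1/\pi_*$. So $|\mu_l|$ and the conditional sub-Gaussian constant of $Z-\mu_l$ are bounded in terms of $\pi_*$. After rescaling, apply Lemma A.6 and Proposition A.5 to this conditional law, with query $P_3$. For small $h$ we obtain a label on $E_l$ with conditional probabilities at least $e^{-1/h}$. Its numerator and denominator errors are at most $C(\pi_*,\beta)h^c$.

Combine these labels into one label $\omega$, with $\omega=0$ when $\chi=0$. Put
$$\xi_1=\chi\,e^{P_1\cdot\mu+P_3\cdot Z},\qquad\xi_2=\chi\,e^{P_1\cdot\mu}g_\omega(P_3),\qquad\xi_3=\big(1+P_3\cdot(Z-b_\omega)\big)\xi_2.$$
On $\{|P|\le k\}$, undoing the centring and inserting $e^{P_1\cdot\mu_l}$ multiplies the errors by at most $(1+|\mu_l|)e^{k|\mu_l|}$. In view of the identity (13), we can therefore choose $h=h(\lambda)$ so small that
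$$\mathbb E\Big[\mathbf 1_{|P|\le k}\Big(\big|\mathbb E[\xi_1-\xi_2\mid Z']\big|+\big|\mathbb E[Z(\xi_1-\xi_3)\mid Z']\big|\Big)\Big]\le1/k. \tag{15}$$
We also require $h\le1/k$ and $h\log(1/\pi_*)\le1$. Every nonzero value of $\omega$ then has probability at least $e^{-2/h}$, so there are at most $e^{2/\lambda_k}$ of them.

**Step 3: restoring the full query.** Put
$$\tilde\xi_1=e^{P\cdot Z},\qquad\tilde\xi_2=\chi\,g_\omega(P),\qquad\tilde\xi_3=\big(1+P\cdot(Z-b_\omega)\big)\tilde\xi_2.$$
Fix $L$, and let $\mathcal G=\{|P|\le L,\ |P_2|\le k^{-1/4}\}$. We claim that
$$\|\mathbf 1_{\mathcal G}(\tilde\xi_i-\xi_i)\|_2\to0\qquad(i=1,2,3). \tag{16}$$
On $\mathcal G\cap\{\chi=1\}$, the three parts of $P$ behave as follows.

- The variables $|P_1\cdot(Z-\mu)|$, $|P_1\cdot(b_\omega-\mu)|$ and $(P_1^\top\Sigma_\omega P_1)^{1/2}$ are at most $L/k$.
- The variables $P_2\cdot Z$, $P_2\cdot b_\omega$ and $(P_2^\top\Sigma_\omega P_2)^{1/2}$ have $L^2$ norm at most $\beta/\sqrt k$. For fixed $q$ and large $k$, Jensen's inequality and Lemma A.1(a) give
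$$\mathbb E\big[e^{qP_2^\top\Sigma_\omega P_2}\,\big|\,Z'\big]\le\mathbb E\big[e^{q(P_2\cdot Z)^2}\,\big|\,Z'\big]\le2.$$
- For fixed $q$ and large $k$, we have $\mathbb E[\chi\,e^{qP_3^\top\Sigma_\omega P_3}]\le C(q,\beta)$. This follows from Lemma A.1(a) and (d), exactly as for $e^\theta$ in Proposition A.5, since $h\log(1/\pi_i)\le2$.

In addition, $P^\top\Sigma_\omega P\le3\sum_iP_i^\top\Sigma_\omega P_i$. For every $p$, Jensen's inequality gives $\mathbb Ee^{p\cdot b_\omega}\le\mathbb Ee^{p\cdot Z}\le e^{|p|^2/2}$. So, for large $k$, all $\mathbf 1_{\mathcal G}\xi_i$ and $\mathbf 1_{\mathcal G}\tilde\xi_i$ are bounded in $L^4$ by a constant depending only on $L$ and $\beta$.

Their differences tend to zero in probability. This follows from the three items, from Cauchy–Schwarz for the cross terms $P_i^\top\Sigma_\omega P_j$, and from $\mathbb P(\chi=0)\le1/k$. This proves (16).

**Conclusion.** At $p=P$, the quantities in (14) are
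$$\mathcal D=\mathbb E[\tilde\xi_1\mid Z'],\quad\mathcal N=\mathbb E[Z\tilde\xi_1\mid Z'],\quad\mathcal D_\omega=\mathbb E[\tilde\xi_2\mid Z'],\quad\mathcal N_\omega=\mathbb E[Z\tilde\xi_3\mid Z'].$$
By (15), (16) and Lemma A.1(c), both $\mathcal D_\omega-\mathcal D$ and $\mathcal N_\omega-\mathcal N$ tend to zero in probability on $\mathcal G$. Since $\mathcal D\ge1$ and $|m(P)|\le2L$ there, (14) gives the same for $m_\omega(P)-m(P)$.

Finally, $\mathbb P(\mathcal G^c)\le\beta^2/L^2+\beta^2/\sqrt k$. Choose first $L$ and then $k$ large in terms of $\varepsilon$ and $\beta$. ∎

### A.5 Proof of Theorem 4.1

**Sufficiency.** Put $\epsilon=\Delta(r)+r^{-1/2}$, which is at most $C$, and $n=\lceil\epsilon^{-1/10}\rceil\le r$. Let $\omega$ index $n$ equiprobable quantile cells of $\rho$, with ties broken independently at random. Let $\rho_i^2=\mathbb E[\rho^2\mid\omega=i]$. This label does not depend on the head.

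Truncating $\rho^2$ at level $T$ changes it by at most $\|\rho^4\|_2/T\le C/T$ in $L^2$. The oscillations of the truncated variable over the cells sum to at most $T$, so it is within $T/\sqrt n$ of a function of $\omega$ in $L^2$. Taking $T=n^{1/4}$ gives $\|\rho^2-\rho_\omega^2\|_2\le Cn^{-1/4}$.

Let $\|A\|_F\le\beta$ and $\|A\|\le1/r$. The set $\{D:0\preceq D\preceq I/r,\ \operatorname{tr}D\le1\}$ is the convex hull of the matrices $\Pi/r$ with $\operatorname{rank}\Pi\le r$. It contains $H^{1/2}MH^{1/2}/\beta$ whenever $M\succeq0$ and $\|M\|_F\le1$. Hence, for symmetric $M$ with $\|M\|_F\le1$,
$$\|Q_M-\rho^2\operatorname{tr}(HM)\|_2\le2\beta\Delta(r).$$
So $\delta_A(\omega)\le C(\epsilon+n^{-1/4})$. Theorem 3.3(a) with $h=1/r$ gives $\|m(P)-m_\omega(P)\|_2\le C\epsilon^c$.

It remains to compare $m_\omega$ with
$$f(p)=\frac{\sum_ie^{\rho_i^2|p|^2/2}\,(b_i+\rho_i^2p)}{\sum_ie^{\rho_i^2|p|^2/2}}=:b(|p|)+\gamma(|p|)p.$$
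Let $D_i=\mathbb E[ZZ^\top\mid\omega=i]-\rho_i^2I$. Then $\|D_i\|$, $|b_i|^2$ and $\rho_i^2$ are at most $n$. Also $|\operatorname{tr}(\Pi D_i)|\le nr\epsilon$ whenever $\operatorname{rank}\Pi\le r$. So fewer than $2r$ eigenvalues of $D_i$ exceed $n\epsilon$ in absolute value. Since $\Sigma_i-\rho_i^2I=D_i-b_ib_i^\top$,
$$\|(\Sigma_i-\rho_i^2I)A\|_F+|A^\top b_i|\le n\epsilon\beta+n\sqrt{2/r}+2n/r\le Cn\epsilon.$$
Softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$, and $|b_i+\rho_i^2P|\le n(1+|P|)$. Therefore
$$|m_\omega(P)-f(P)|\le Cn(1+|P|)^2\sum_i\big(|(\Sigma_i-\rho_i^2I)P|+|P\cdot b_i|\big).$$
By Lemma A.1(a) and Hölder's inequality, the right side has $L^2$ norm at most $Cn^3\epsilon\le C\epsilon^{7/10}$. This proves the first bound.

The weights in $f$ increase with $\rho_i^2$, and the $\rho_i^2$ average to one, so $\gamma\ge1$. If $Z$ is symmetric, every $b_i$ vanishes.

**Necessity.** Let $\Pi_1,\Pi_2$ be projections of the same positive rank, at most $r$. Let $\Pi$ project onto the sum of their ranges, which has dimension $k\le2r$. For an orthogonal map $\Omega$ of this space, put
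$$P_\Omega=\Omega\Pi Z'/\sqrt{2r},\qquad S_\Omega=P_\Omega\cdot Z,\qquad\psi_\Omega(s)=\Lambda(sP_\Omega).$$
For $0\le s\le1$, the heads $\pm s\,\Omega\Pi/\sqrt{2r}$ are admissible in $\mathcal E(r^{-1/2})$. Take $\eta>\mathcal E(r^{-1/2})$, and choose $b,\gamma$ with error at most $\eta$. The offset cancels in the odd part of $\psi_\Omega'$, and $\|P_\Omega\|_2\le1$, so
$$\Big\|\tfrac12\big(\psi_\Omega'(s)-\psi_\Omega'(-s)\big)-s\,\gamma(s|P_\Omega|)\,|P_\Omega|^2\Big\|_1\le\eta.$$

The derivative $\psi_\Omega^{(6)}(s)$ is the sixth cumulant of $S_\Omega$ under a tilted law whose normalizing constant is at least one. By Lemma A.1(b), for $|s|\le s_0:=1/(4\sigma^2)$,
$$\mathbb E|\psi_\Omega^{(6)}(s)|\le C\,\mathbb E[S_\Omega^6e^{sS_\Omega}]\le C.$$
Taylor's formula and isotropy now give, for $0\le s\le s_0$,
$$\tfrac12\,\mathbb E\big(\psi_\Omega'(s)-\psi_\Omega'(-s)\big)=s\,\mathbb E|P_\Omega|^2+\frac{s^3}6\big(\mathbb ES_\Omega^4-3\,\mathbb E|P_\Omega|^4\big)+O(s^5).$$

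The variable $|P_\Omega|$ does not depend on $\Omega$. Comparing $\Omega$ with the identity therefore yields $|\mathbb ES_I^4-\mathbb ES_\Omega^4|\le C(\eta s^{-3}+s^2)$. If $\eta^{1/5}\le s_0$, we take $s=\eta^{1/5}$. Otherwise we use $\mathbb ES_\Omega^4\le C$. In both cases,
$$|\mathbb ES_I^4-\mathbb ES_\Omega^4|\le C\eta^{2/5}.$$

Let $T=\mathbb E(\Pi Z)^{\otimes4}/(2r)$, so that $\mathbb ES_\Omega^4=\langle T,\Omega^{\otimes4}T\rangle$. The Haar average $\bar T$ of $\Omega^{\otimes4}T$ is the orthogonal projection of $T$ onto the invariant tensors. Averaging the last bound over $\Omega$ gives $\|T-\bar T\|_F^2\le C\eta^{2/5}$.

For $\vartheta$ uniform on the unit sphere of $\mathbb R^k$ and $M$ symmetric and traceless,
$$\mathbb E(\vartheta^\top M\vartheta)^2=\frac{2\|M\|_F^2}{k(k+2)}. \tag{17}$$
We have $2r\bar T=\mathbb E|\Pi Z|^4\cdot\mathbb E\vartheta^{\otimes4}$ and $\mathbb E|\Pi Z|^4\le Ck^2$. Apply (17) to $M=\Pi_1-\Pi_2$, for which $\|M\|_F^2\le2r$:
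$$\mathbb E\big(|\Pi_1Z|^2-|\Pi_2Z|^2\big)^2=2r\langle T,M\otimes M\rangle\le C\big(r^2\eta^{1/5}+r\big).$$

Finally, average $\Pi_2$ over all projections of $\mathbb R^d$ with the same rank as $\Pi_1$. The average of $|\Pi_2Z|^2$ is $\rho^2\operatorname{rank}\Pi_1$, so Jensen's inequality gives $\Delta(r)^2\le C(\eta^{1/5}+1/r)$. Let $\eta\downarrow\mathcal E(r^{-1/2})$. ∎
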